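# Factorial Convergence of the Sparse Broyden Algorithm on an Open Set of Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schubert's sparse form of Broyden's algorithm, with unit steps, is shown to have error ratios of exact order $1/k$, and hence R-order one, on an open set of problems and starting data. Such a set exists near every nonsingular tridiagonal Jacobian of order three that has no zero in its band and satisfies one explicit inequality. The inequality can always be met by changing the unit of one unknown. For an open set of second derivatives, the same rate occurs when the initial matrix is the exact Jacobian. The known bound on the number of iterations is thus asymptotically correct to within a factor of two, even if a set of data of measure zero is disregarded. Under a condition on the inverse Jacobian, a safeguard suggested by Broyden is shown to give merely linear convergence from an open set of starting data.

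**1. Introduction.** When some elements of a Jacobian are known to vanish, one expects a quasi-Newton method to profit from the information. Schubert [10] modified Broyden's method [1] so as to preserve these zeros, and Broyden [2] proved that the modified algorithm converges locally at a linear rate. He conjectured that the rate is superlinear in most cases, and found on several tridiagonal systems that the sparse algorithm needed fewer iterations than its parent. Superlinear convergence was proved by Marwil [9]. The underlying argument, due to Broyden, Dennis and Moré [3], shows that the ratios of successive errors are square summable, so that the error $e_k$ after $k$ steps satisfies

$$\|e_k\|\le (C/\sqrt k)^k\|e_0\|. \tag{1.1}$$

For explicit bounds of this form for the parent method, see [7].

Much more is true at the two extremes of sparseness considered in [2]. For a diagonal Jacobian the algorithm is the secant method. For a full Jacobian, Gay [4] proved that it solves $n$ linear equations in at most $2n$ steps, and that its local convergence on nonlinear equations is $2n$-step quadratic. In both cases $O(\log\log\epsilon^{-1})$ iterations give accuracy $\epsilon$. One might hope for the same behaviour with intermediate patterns, at least outside a set of data of measure zero. An isolated slow run would not dispose of this hope, since an arbitrarily small perturbation might make it fast.

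We show that the hope fails for three tridiagonal equations, linear or not. On an open set of Jacobians, initial matrices and initial points, $\|e_k\|/\|e_0\|$ lies between two sequences of the form $C^k/k!$. The step directions oscillate about a cycle of period four. The amplitude of the oscillation is proportional to the distance of the normalised matrix error from a certain surface, and each update reduces that distance by an amount proportional to its square.

Earlier examples of slow quasi-Newton convergence include those of Griewank [5], for the parent method in infinite dimensions, and a specially constructed BFGS run of Q-order one due to Liu, Li and Wen [8]. The closest work in method is that of Li, Jiang and Hong [6], who use an attracting cycle of a normalised iteration to obtain an open set of slow runs of the Barzilai–Borwein method. We use the same idea, although our cycle shrinks to a point and appears only after rescaling. The rescaling, and the separation of fast from slow variables, are standard devices of singular perturbation theory. We know of no earlier lower bound on the rate of Schubert's algorithm that holds on a set of positive measure.

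Section 2 describes the algorithm and Section 3 constructs the cycle. Section 4 establishes the rate for two choices of initial matrix. Section 5 treats Broyden's safeguard against small divisors, and the last section assesses the results.

**2. The Algorithm and Its Errors.** Let $f$ be a system of $n$ equations in $n$ unknowns, with Jacobian $J$. Let $S_j$ be the diagonal matrix whose $i$th diagonal element is zero if $\partial f_j/\partial x_i$ is known to vanish, and one otherwise. A matrix is *admissible* if, for each $j$, its $j$th row is unchanged on multiplication by $S_j$. Openness and measure for sets of matrices refer to the space of admissible matrices. All norms are Euclidean, that is, Frobenius for matrices.

We assume throughout that $f(s)=0$, that $A=J(s)$ is nonsingular, and that $J$ has Lipschitz constant $L$ on a ball with centre $s$ containing $x_0$. Starting from an admissible $B_0$, the algorithm proceeds as follows.

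1. Put $p_k=-B_k^{-1}f(x_k)$ and $x_{k+1}=x_k+p_k$.
2. Obtain $B_{k+1}$ by adding $f_j(x_{k+1})(S_jp_k)^T/\|S_jp_k\|^2$ to the $j$th row of $B_k$, for each $j$ with $S_jp_k\ne0$.

Write $e_k=x_k-s$ and $E_k=B_k-A$. Then

$$e_{k+1}=B_k^{-1}\{E_ke_k-[f(x_k)-Ae_k]\},\qquad \|f(x_k)-Ae_k\|\le\tfrac12L\|e_k\|^2. \tag{2.1}$$

Let $\Pi_p$ be the operation that removes from the $j$th row of a matrix its component along $S_jp$, for every $j$. It is an orthogonal projection of the space of admissible matrices. If $T_k=\int_0^1J(x_k+\tau p_k)\,d\tau-A$, then

$$f(x_{k+1})=-(E_k-T_k)p_k,\qquad E_{k+1}=\Pi_{p_k}E_k+(T_k-\Pi_{p_k}T_k), \tag{2.2}$$

and $\|T_k\|\le L\|e_k\|$ whenever $\|e_{k+1}\|\le\|e_k\|$. In that case

$$\|E_{k+1}\|^2\le\|E_k\|^2-\|E_kp_k\|^2/\|p_k\|^2+L^2\|e_k\|^2 .$$

For the linearly convergent runs of [2], summing this inequality and using (2.1) gives $\sum\|e_{k+1}\|^2/\|e_k\|^2<\infty$. The known bound (1.1) follows from the inequality of the arithmetic and geometric means.

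**3. An Attracting Cycle.** After rescaling, the step directions will approximately obey the recurrence

$$U_{k+1}=\gamma U_{k-1}+\frac{U_{k-2}-U_{k-3}}{U_k-U_{k-1}}. \tag{3.1}$$

This is the iteration of the map

$$\Phi_\gamma(Y_1,Y_2,Y_3,Y_4)=\Big(Y_2,\;Y_3,\;Y_4,\;\gamma Y_3+\frac{Y_2-Y_1}{Y_4-Y_3}\Big).$$

LEMMA 1. *There is an open interval $\mathcal I\subset(0,1)$, containing $4/5$, with the following property. For each $\gamma\in\mathcal I$ there are compact sets $V_0,\dots,V_3\subset\{Y:Y_3\ne Y_4\}$, with nonempty interiors, such that $\Phi_\gamma$ maps $V_i$ into the interior of $V_{i+1}$, subscripts being taken modulo four.*

*Proof.* First let $\gamma=4/5$. Put $\tau=\sqrt{145}$, and define $\alpha,\beta>0$ by $9\alpha^2=145-8\tau$ and $9\beta^2=145+8\tau$. Then

$$\alpha\beta=\tau,\qquad \tau\alpha=9\beta-8\alpha,\qquad \tau\beta=9\alpha+8\beta .$$

Define two sequences of period four by

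$$(\Delta_0,\Delta_1,\Delta_2,\Delta_3)=\tfrac5{32}(\tau-\alpha,\;-\tau+\beta,\;\tau+\alpha,\;-\tau-\beta),\qquad R_k=\Delta_{k-2}/\Delta_k .$$

The substitution $(\tau,\alpha,\beta)\to(-\tau,-\beta,\alpha)$ preserves all the displayed relations between $\tau,\alpha,\beta$, as well as the formulae for their squares, and it advances the subscripts by one. These relations give $64R_0=(9-\alpha)(9+\beta)$, and hence $64R_1=(9+\beta)(9+\alpha)$. Thus

$$R_1-R_0=(\tau+9\alpha)/32=\Delta_2-\tfrac45\Delta_0 .$$

By substitution, $R_k-R_{k-1}=\Delta_{k+1}-\frac45\Delta_{k-1}$ for every $k$.

The four $\Delta_k$ have sum zero, so there is a periodic sequence with $U_k-U_{k-1}=\Delta_k$. For this sequence $U_{k+1}-\frac45U_{k-1}-R_k$ is constant. Adding a suitable number to every $U_k$ makes the constant zero, and we have a solution of (3.1) of period four.

The linearisation about this solution is

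$$z_{k+1}=\tfrac45z_{k-1}+[z_{k-2}-z_{k-3}-R_k(z_k-z_{k-1})]/\Delta_k .$$

The matrix taking $(z_{-3},\dots,z_0)$ to $(z_1,\dots,z_4)$ is, to four decimals,

$$\begin{pmatrix}-0.6587&0.6587&1.7740&-0.9740\\-1.5411&2.4736&3.2180&-3.8184\\-0.2611&-0.0198&0.5387&0.5232\\-0.7985&1.3647&1.5182&-1.6779\end{pmatrix}.$$

Its characteristic polynomial, expanded exactly by means of the relations above, is

$$\mu^4+\frac{-244939\mu^3+210352\mu^2-175552\mu+36864}{362500}.$$

The product of this polynomial with $\mu+\frac34$ is monic, and its other coefficients are, to three decimals, $0.074$, $0.074$, $-0.049$, $-0.262$ and $0.076$. Their moduli have sum less than $0.54$, so there is no zero with $|\mu|\ge1$.

By the implicit function theorem the cycle $Y^0,\dots,Y^3$ persists for $\gamma$ near $4/5$, and its multipliers remain inside the unit circle. For $\vartheta<1$ sufficiently near one, the norms

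$$|z|_i=\sum_{k\ge0}\vartheta^{-k}\|(\Phi_\gamma^k)'(Y^i)z\|$$

are finite and satisfy $|\Phi_\gamma'(Y^i)z|_{i+1}\le\vartheta|z|_i$. We take for $V_i$ the closed ball about $Y^i$ in the norm $|\cdot|_i$, with a small radius independent of $i$. ∎

**4. The Rate of Convergence on an Open Set.** In this section $n=3$ and the pattern is tridiagonal, so that $S_1=\operatorname{diag}(1,1,0)$, $S_2=I$ and $S_3=\operatorname{diag}(0,1,1)$. Let $A=(a_{ij})$ be nonsingular, with no zero in its band. Put

$$\lambda=-a_{21}/a_{23},\qquad c=-a_{22}/a_{23},\qquad a=(-\lambda,-c,1)^T,$$

$$v(u,w)=(u,\;1,\;c+\lambda u+w)^T,\qquad t(r)=(1,\;0,\;\lambda+r)^T .$$

We use $(u,w)$ as coordinates for directions. Note that $w=a^Tv$, and that the middle element of $Av$ is $a_{23}w$.

We need several functions of $u$ on the line $w=0$. Let $v_3=c+\lambda u$ and $N=\|v(u,0)\|$, and let $q_1,q_3$ be the first and last elements of $Av(u,0)$. The logarithmic derivatives of $\|S_jv(u,0)\|$ are

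$$\ell_1=\frac u{1+u^2},\qquad \ell_2=\frac{u+\lambda v_3}{N^2},\qquad \ell_3=\frac{\lambda v_3}{1+v_3^2}.$$

Finally, put

$$m=\frac{q_3'}{q_3}-\frac{q_1'}{q_1},\qquad \gamma(u)=\frac{\ell_1-\ell_3}{m}=\frac{q_1q_3(\ell_1-\ell_3)}{q_1q_3'-q_3q_1'} . \tag{4.1}$$

The last denominator is a constant, and it is nonzero because $A$ is nonsingular.

We say that a tridiagonal matrix satisfies *Condition G* if it is nonsingular, has no zero in its band, and has $\gamma(u)\ge4/5$ for some real $u$. The positive definite matrix $\operatorname{tridiag}(-2,3,-2)$ is an example, with $\gamma(0)=20/13$.

The inequality in Condition G can always be met by changing the unit of the third unknown. Indeed, multiplying the last column of $A$ by a factor tending to infinity leaves $q_1,q_3,\ell_1$ unchanged and sends $\ell_3$ to zero. The pointwise limit of $\gamma$ is then a cubic divided by $1+u^2$, which is unbounded above.

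THEOREM 1. *Let $A_*$ satisfy Condition G. There are a tridiagonal matrix $\hat E$ and a vector $\hat e$, both of norm one, and positive constants $\nu,c_1,c_2$ with the following property. If $E_0$ and $e_0$ are nonzero and*

(1) *$\|A-A_*\|<\nu$,*

(2) *$\|E_0\|<\nu$ and $L\|e_0\|<\nu\|E_0\|$,*

(3) *$E_0/\|E_0\|$ and $e_0/\|e_0\|$ are at distance less than $\nu$ from $\hat E$ and $\hat e$ respectively,*

*then the algorithm is defined for all $k$, and*

$$\frac{c_1\|E_0\|}{k}\le\frac{\|e_k\|}{\|e_{k-1}\|}\le\frac{c_2\|E_0\|}{k},\qquad k=1,2,\dots. \tag{4.2}$$

The proof requires three constructions and a lemma describing one iteration.

*The base direction.* Take $A=A_*$, put $\omega_1=1/(1+u^2)$ and $\omega_3=\lambda/(1+v_3^2)$, and define the rational functions

$$P=\frac{\|a\|^2}{\lambda}\,\frac{\ell_1-\ell_2}{\ell_1-\ell_3}-\lambda+cu,\qquad \Omega=\frac{\omega_1^2-\omega_3^2}{m-\ell_1+\ell_3}\,(P'-\ell_2P)-\frac{\|a\|^2P}{N^4}. \tag{4.3}$$

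The function $\Omega$ will govern the drift of the amplitude. We show that it is not identically zero by finding a pole at the complex point $u=\mathrm i$.

Put $z=c+\mathrm i\lambda$. Since $c\lambda\neq0$, neither $z$ nor $1+z^2$ vanishes, so $m,\ell_2,\ell_3,\omega_3$ and $N^{-4}$ are regular at $\mathrm i$. There $\ell_2=(\mathrm i+\lambda z)/z^2$ and $\ell_3=\lambda z/(1+z^2)$, while $\ell_1$ has a simple pole with residue $\frac12$. Hence $(\ell_1-\ell_2)/(\ell_1-\ell_3)$ has value $1$ and derivative $2(\ell_3-\ell_2)$ at $\mathrm i$. It follows that $P$ is regular there and that

$$(P'-\ell_2P)(\mathrm i)=\frac{\|a\|^2}{\lambda}\Big(2\ell_3-2\ell_2-\frac{\mathrm i}{z^2}\Big)=-\frac{\|a\|^2}{\lambda}\,\frac{2\lambda z+3\mathrm i(1+z^2)}{z^2(1+z^2)} .$$

The last numerator has real part $-4c\lambda\ne0$. The first quotient in $\Omega$ has a simple pole at $\mathrm i$, and therefore so has $\Omega$.

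Now $\gamma$ is continuous on the real line and vanishes at the zero of $q_1$. By Condition G it takes the value $4/5$. We may therefore fix a real $u_*$ with

$$\gamma_*=\gamma(u_*)\in\mathcal I,\qquad \Omega(u_*)\ne0. \tag{4.4}$$

As $0<\gamma_*<1$, none of $q_1$, $q_3$, $m$, $\ell_1-\ell_3$ and $m-\ell_1+\ell_3$ vanishes at $u_*$. Put $v_*=v(u_*,0)$, and fix the sets $V_i$ of Lemma 1 for $\gamma_*$.

*Coordinates for the matrix error.* From now on $A$ varies near $A_*$. The functions introduced below are analytic in $A$ as well as in their displayed arguments. For $v=(v_1,1,v_3)^T$ near $v_*$, let

$$y_1(v)=(1,-v_1,0)^T/\|S_1v\|,\qquad y_3(v)=(0,-v_3,1)^T/\|S_3v\| .$$

Let $y_2(v,\zeta)$ be the unit vector with $y_2^Tv=0$, $y_2^Ta=\zeta$ and $y_2^Tt(0)>0$. When $w=0$, the vectors $a$ and $t(0)-\ell_2v$ form an orthogonal basis of the plane orthogonal to $v$. The second of them has last element $(\lambda-cu)/N^2$, and it has norm $\|a\|/N$ because $t(0)\times v=a$. Thus $y_2$ is well defined and analytic near any point with $w=0$ and $|\zeta|<\|a\|$. On $w=0$ we have

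$$y_2^Tt(r)=\frac{(\|a\|^2-\zeta^2)^{1/2}}{N}\Big(1+r\,\frac{N\psi+\lambda-cu}{\|a\|^2}\Big),\qquad \psi=\frac{\zeta}{(\|a\|^2-\zeta^2)^{1/2}} . \tag{4.5}$$

For $\sigma=(\kappa,\eta,\zeta)$, let $M(v,\sigma)$ be the tridiagonal matrix with rows $y_1^T$, $\eta y_2^T$ and $\kappa y_3^T$. It annihilates $v$. Define $\sigma_*=(\kappa_*,0,\zeta_*)$ by requiring that, at $A_*$ and $v_*$,

$$\kappa\lambda\|S_1v\|/\|S_3v\|=q_3/q_1,\qquad N\psi=P. \tag{4.6}$$

The first equation says that $M(v_*,\sigma_*)t(0)$ is a nonzero multiple of $A_*v_*$. The middle element of $Mt$ always contains the factor $\eta$. Hence there are analytic functions $F,G$ of $(u,w,r,\sigma)$, near $(u_*,0,0,\sigma_*)$, such that

$$A^{-1}M(v(u,w),\sigma)\,t(r)\ \text{ is a nonzero multiple of }\ v(F,\eta G). \tag{4.7}$$

At $\eta=0$, comparison of elements gives

$$\frac{q_3(F)}{q_1(F)}=\kappa(\lambda+r)\frac{\|S_1v\|}{\|S_3v\|},\qquad G=\frac{q_1(F)\,\|S_1v\|\;y_2^Tt(r)}{a_{23}}\ne0. \tag{4.8}$$

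Differentiate these equations logarithmically, using (4.5), at a point where $w=r=\eta=0$ and $F=u$. We obtain $F_u=\gamma(u)$, $F_r=1/(\lambda m)$ and

$$F_rG_u-F_uG_r=G\Big(\frac{\ell_1-\ell_2}{\lambda m}-\gamma\,\frac{N\psi+\lambda-cu}{\|a\|^2}\Big)=\frac{G\gamma}{\|a\|^2}(P-N\psi). \tag{4.9}$$

*The centre and the amplitude.* Consider the equations

$$u=F,\qquad w=\eta G,\qquad rF_r=\eta G_r. \tag{4.10}$$

At the base point their Jacobian with respect to $(u,w,r)$ is triangular, with diagonal $1-\gamma_*,\,1,\,F_r$. They therefore have an analytic solution $(\bar u,\bar w,\bar r)(\sigma)$, which we call the *centre*. Put $\bar v=v(\bar u,\bar w)$ and

$$\theta(\sigma)=-\bar w\,y_2(\bar v,\zeta)^Tt(\bar r)/\|\bar v\|^2,\qquad Z(u,\sigma)=\zeta+\theta(\sigma)(u-\bar u(\sigma)).$$

Each of $\bar w,\bar r,\theta$ vanishes at $\eta=0$, and so is $\eta$ times an analytic function.

Let $\tilde M,\tilde F,\tilde G$ be obtained from $M,F,G$ by replacing $\zeta$ with $Z(u,\sigma)$. This substitution will remove a first-order term from the change in $\sigma$. It has no effect when $u=\bar u$ or $\eta=0$, so (4.10) also holds for $\tilde F,\tilde G$ at the centre. With $D=\partial_u+\bar r\,\partial_w$, and with all derivatives evaluated at the centre, define

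$$b=\tilde F_r,\qquad K=\tilde F_r\,D\tilde G-\tilde G_r\,D\tilde F,\qquad h=\eta K. \tag{4.11}$$

These are functions of $\sigma$ and $A$, and $b$ is bounded away from zero. We call $h$ the *amplitude*.

When $\eta=0$, $K$ is the expression (4.9) at $u=\bar u$. Moreover, (4.8) shows that $\bar u$ is then independent of $\zeta$ and that $\kappa\,\partial\bar u/\partial\kappa=1/(m-\ell_1+\ell_3)$. By (4.6), at $(\sigma_*,A_*)$ we have

$$K=0,\qquad K_\zeta\ne0. \tag{4.12}$$

Henceforth $\omega_j$ denotes the value of $y_j^Tt(0)/\|S_jv\|$ at the base point; for $j=1,3$ this agrees with the earlier definition. Equation (4.5) gives $\zeta\omega_2^2\,d\psi/d\zeta=\psi\|a\|^2/N^4$. Differentiating (4.9), we find that at the base point

$$\Gamma:=\tfrac12\kappa_*(\omega_1^2-\omega_3^2)K_\kappa+\tfrac12\zeta_*\omega_2^2K_\zeta=\frac{G\gamma_*}{2\|a\|^2}\,\Omega(u_*)\ne0. \tag{4.13}$$

If $h\neq0$, we assign to $v(u,w)$ the *scaled coordinates*

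$$U=\frac{u-\bar u}{h},\qquad W=\frac{b\,[w-\bar w-\bar r(u-\bar u)]}{h^2}. \tag{4.14}$$

Let $\rho>0$, $\eta>0$, $h\ne0$ and $v^-=v(u^-,w^-)$. We say that a pair $(x,B)$, with errors $e$ and $E$, is *trapped* with data $(\rho,\sigma,v^-,i)$ if

(a) $\|E-\rho\tilde M(v^-,\sigma)\|\le\rho h^4$ and $L\|e\|\le\frac12\rho h^4$;

(b) the step $p=-B^{-1}f(x)$ is a nonzero multiple of a vector $v=v(u,w)$;

(c) the scaled coordinates of $v^-$ and $v$ satisfy $Y=(W^-,W,U^-,U)\in V_i$.

Put $\varepsilon=\|A-A_*\|+\|\sigma-\sigma_*\|+\rho$ and $d=u-u^-$. The constants implied by $O$, and by the two-sided relation $\asymp$, will depend only on $A_*$, $u_*$ and the sets $V_i$. A superscript $+$ denotes a value after one iteration.

LEMMA 2. *If $(x,B)$ is trapped and $\varepsilon$ is sufficiently small, then $(x^+,B^+)$ is trapped with data $(\rho^+,\sigma^+,v,i+1)$, where*

$$\rho^+/\rho=1+O(h^2),\qquad \eta^+/\eta=1+O(h^2),\qquad \sigma^+-\sigma=O(h^2), \tag{4.15}$$

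$$K^+=K+(\Gamma+O(\varepsilon))d^2,\qquad |d|\asymp|h|,\qquad \|e^+\|/\|e\|\asymp\rho|h|. \tag{4.16}$$

*Proof.* By (4.12), $h=O(\varepsilon\eta)$. Put $r=(w-w^-)/d$ and $R=(W-W^-)/(U-U^-)$. Condition (c) shows that $R$ is bounded and that

$$|d|\asymp|h|,\qquad v-v^-=d\,t(r),\qquad r=\bar r+hR/b,\qquad w=\bar w+O(\eta h). \tag{4.17}$$

We first consider the vector error. From (2.1) and (a), $\|e^+\|=O(\rho)\|e\|$. Hence $p=\pi v$ with $|\pi|\asymp\|e\|$, and the matrix $T$ of (2.2) has norm at most $\frac12\rho h^4$. Put $\phi=\tilde M(v^-,\sigma)t(r)$, so that $\|\phi\|\asymp1$. Since $\tilde M(v^-,\sigma)v^-=0$, Eq. (2.2) gives

$$f(x^+)=-\pi\rho d\,(\phi+O(h^3)),\qquad \|E^+-\Pi_vE\|\le\tfrac12\rho h^4. \tag{4.18}$$

As $\|f(x^+)\|\asymp\|e^+\|$, the last assertion of (4.16) follows.

We next consider the matrix error. Let $y_j$ be the unit vectors occurring in $\tilde M(v^-,\sigma)$, and put

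$$\chi_j=\frac{y_j^Tv}{\|S_jv\|}=\frac{d\,y_j^Tt(r)}{\|S_jv\|}=(\omega_j+O(\varepsilon))d .$$

The projection replaces $y_j$ by $y_j-\chi_jS_jv/\|S_jv\|$, which has norm $(1-\chi_j^2)^{1/2}$. The discrepancy allowed in (a) changes each row by a relative amount $O(h^4/\eta)=O(h^3)$. Since $\Pi_vE$ is tridiagonal and annihilates $v$, it equals $\rho^+M(v,(\kappa^+,\eta^+,\zeta'))$, where $\rho^+$ and $\eta^+$ satisfy (4.15), and

$$\kappa^+-\kappa=\big(\tfrac12\kappa_*(\omega_1^2-\omega_3^2)+O(\varepsilon)\big)d^2,\qquad \zeta'=\frac{Z(u^-,\sigma)-\chi_2w/\|v\|}{(1-\chi_2^2)^{1/2}}+O(h^3).$$

By (4.17), the estimate $\bar w=O(\eta)$ and the definition of $\theta$, we have $-\chi_2w/\|v\|=\theta d+O(\eta h^2)$. Also $Z(u^-,\sigma)+\theta d=Z(u,\sigma)$. Thus

$$\zeta'=Z(u,\sigma)+\big(\tfrac12\zeta_*\omega_2^2+O(\varepsilon)\big)d^2 .$$

The gradient of $Z$ with respect to $\sigma$ is $(0,0,1)+O(\varepsilon)$. The equation $Z(u,\sigma^+)=\zeta'$ therefore has a solution $\sigma^+=(\kappa^+,\eta^+,\zeta^+)$ with

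$$\zeta^+-\zeta=\big(\tfrac12\zeta_*\omega_2^2+O(\varepsilon)\big)d^2 ,$$

and then $\Pi_vE=\rho^+\tilde M(v,\sigma^+)$. This proves (4.15), and the formula for $K^+$ follows from (4.13). In particular $h^+-h=O(\eta h^2)$, so that $h^+\neq0$ and $\rho^+(h^+)^4=(1+O(\varepsilon))\rho h^4$. Condition (a) for the new pair now follows from (4.18) and $\|e^+\|=O(\rho)\|e\|$.

It remains to locate the new step. Let $\xi=v(\tilde F,\eta\tilde G)$, with $\tilde F,\tilde G$ evaluated at $(u^-,w^-,r,\sigma)$. By (4.7), $A\xi=\beta\phi$ with $|\beta|\asymp1$. The displacement of $(u^-,w^-,r)$ from the centre is

$$(hU^-,\;\bar rhU^-+O(h^2),\;hR/b).$$

Since $D\tilde F=\gamma_*+O(\varepsilon)$, Taylor's formula gives

$$\tilde F-\bar u=h\,(\gamma_*U^-+R+O(\varepsilon)). \tag{4.19}$$

With $\sigma$ fixed, consider the function $Q=\eta\tilde G-\bar r\tilde F$ of $(u,w,r)$. Its first and second derivatives are $O(\eta)$. At the centre, (4.10) and (4.11) give $Q=\bar w-\bar r\bar u$, $Q_r=0$ and $DQ=h/b$. Therefore

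$$Q(u^-,w^-,r)-(\bar w-\bar r\bar u)=h^2U^-/b+O(\eta h^2). \tag{4.20}$$

Equations (4.19) and (4.20) say that the scaled coordinates $(U,W)$ of $\xi$ are $(\gamma_*U^-+R,\;U^-)+O(\varepsilon)$.

Both $\xi$ and $v$ have bounded scaled coordinates, so $\xi-v=d'\,t(r)+O(h^2)$ for some $d'=O(h)$. The matrix $\Pi_vE$ annihilates $v$ and equals $\rho\tilde M(v^-,\sigma)+O(\rho h)$. Using (4.18), we obtain

$$B^+\xi=A\xi+(\Pi_vE)(\xi-v)+O(\rho h^4)=(\beta+\rho d')\phi+O(\rho h^2).$$

The matrix $B^+=A+O(\rho)$ has a bounded inverse. By (4.18) again, $p^+=-(B^+)^{-1}f(x^+)$ is a nonzero multiple of a vector

$$v^+=\xi+O(\rho h^2+|h|^3)=\xi+O(\varepsilon h^2)$$

with middle element one. This proves (b), and shows that the scaled coordinates of $v^+$ and $\xi$ differ by $O(\varepsilon)$.

Finally, we must replace $\sigma$ by $\sigma^+$ in (4.14). By (4.15), this changes $\bar u$ and $b$ by $O(h^2)$. It changes $\bar w$, $\bar r$ and $h$ by $O(\eta h^2)$, since each is $\eta$ times an analytic function. The scaled coordinates therefore change by $O(\varepsilon)$. Hence $Y^+=\Phi_{\gamma_*}(Y)+O(\varepsilon)$, and this lies in $V_{i+1}$ by Lemma 1. ∎

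*Proof of Theorem 1.* Choose $\varepsilon_*>0$ so that, for $\varepsilon\le\varepsilon_*$, Lemma 2 applies, the term $O(\varepsilon)$ in (4.16) is at most $\frac12|\Gamma|$ in modulus, and $|K^+-K|\le\frac12|K|$. The last requirement can be met because $d^2=O(\eta^2K^2)$.

Suppose that $(x_0,B_0)$ is trapped and that $\Gamma K_0<0$. As long as $\varepsilon_0,\dots,\varepsilon_k\le\varepsilon_*$, the sign of $K$ is preserved and

$$|K_j|-|K_{j+1}|\asymp h_j^2=\eta_j^2K_j^2,\qquad j\le k. \tag{4.21}$$

It follows that $\sum_{j\le k}h_j^2=O(|K_0|)=O(\varepsilon_0)$. By (4.15), $\varepsilon_{k+1}=O(\varepsilon_0)$, $\rho_{k+1}\asymp\rho_0$ and $\eta_{k+1}\asymp\eta_0$, uniformly in $k$. If $\varepsilon_0$ is small enough, induction shows that every pair $(x_k,B_k)$ is trapped, with $\varepsilon_k\le\varepsilon_*$. Now (4.21) gives $|K_{k+1}|^{-1}-|K_k|^{-1}\asymp\eta_0^2$, and so, by (4.16),

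$$\frac{\|e_{k+1}\|}{\|e_k\|}\asymp\frac{\rho_0}{|h_0|^{-1}+\eta_0k},\qquad k=0,1,\dots. \tag{4.22}$$

We have still to start the induction. By (4.12), there are points $\sigma_0$ arbitrarily near $\sigma_*$ with $\eta_0>0$ and $\Gamma K(\sigma_0)<0$ at $A=A_*$. Fix one that is near enough for the argument just given. Using (4.14) at $A=A_*$, choose $v^-$ and $v$ so that $Y$ is interior to $V_0$. Put

$$M_0=\tilde M(v^-,\sigma_0),\qquad \hat E=M_0/\|M_0\|,\qquad \hat e=v/\|v\| .$$

Given data satisfying (1)–(3), take $\rho_0=\|E_0\|/\|M_0\|$. As $\nu\to0$ we have, uniformly in these data,

$$A\to A_*,\qquad \rho_0\to0,\qquad E_0/\rho_0\to M_0,\qquad L\|e_0\|/\rho_0\to0,$$

and $p_0/\|e_0\|\to-\hat e$ by (2.1). Meanwhile $h_0$ tends to a nonzero limit. For sufficiently small $\nu$, therefore, $(x_0,B_0)$ is trapped with data $(\rho_0,\sigma_0,v^-,0)$, and $\Gamma K_0<0$. Then (4.22) implies (4.2). ∎

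We note that conditions (1)–(3) are all strict inequalities, so every admissible element of $A$ and $B_0$, and every element of $x_0$, may be perturbed. Of the nonlinear part of $f$, only its Lipschitz constant matters. We note also that, since $\eta_0$ may be as small as we please, (4.22) yields open sets on which the ratios eventually exceed any prescribed multiple of $\|E_0\|/k$.

The second convergence theorem of [2] concerns the choice $B_0=J(x_0)$. This choice does not prevent the slow rate.

THEOREM 2. *Let $A_*$ satisfy Condition G. There are diagonal matrices $\hat H_j=S_j\hat H_j$, a unit vector $\hat z$ and positive constants $\nu',c_3,c_4$ with the following property. If*

(1) *$f$ is a twice continuously differentiable tridiagonal system with $\|A-A_*\|<\nu'$ and $\|\nabla^2f_j(s)-\hat H_j\|<\nu'$ for $j=1,2,3$,*

(2) *$e_0=\tau z$, where $\|z\|=1$, $\|z-\hat z\|<\nu'$, and $\tau>0$ is less than a positive number depending on $f$,*

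(3) *$B_0=J(x_0)$,*

*then $c_3\tau/k\le\|e_k\|/\|e_{k-1}\|\le c_4\tau/k$ for all $k\ge1$.*

*Proof.* Let $H(z)$ be the matrix with rows $z^T\nabla^2f_j(s)$, and let $z$ range over a compact set of unit vectors having no zero element. Then $E_0=\tau H(z)+o(\tau)$, $p_0=-\tau z+O(\tau^2)$ and $T_0=\frac12\tau H(z)+o(\tau)$. Put $X=\frac12(H(z)+\Pi_zH(z))$, so that $Xz=\frac12H(z)z$. Equations (2.1) and (2.2) give, uniformly in $z$,

$$E_1=\tau X+o(\tau),\qquad e_1=\tau^2A^{-1}Xz+o(\tau^2). \tag{4.23}$$

Choose a pair $(E',e')$ satisfying condition (3) of Theorem 1, with $E'$ nonsingular and with no zero element in $\hat z=(E')^{-1}A_*e'$. This is possible because the two additional requirements hold on a dense set. Scale $e'$ by a positive factor so that $\|\hat z\|=1$.

Since $\hat z$ has no zero element, there are diagonal matrices $\hat H_j=S_j\hat H_j$ for which $\hat z^T\hat H_j$ is the $j$th row of $2E'-\Pi_{\hat z}E'$. For these Hessians and $z=\hat z$, we have $X=E'$ and $A_*^{-1}X\hat z=e'$.

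By continuity and (4.23), the pair $(x_1,B_1)$ satisfies the conditions of Theorem 1 when $\nu'$, and then $\tau$, are small enough. In particular $L\|e_1\|/\|E_1\|$ tends to zero with $\tau$. Both $\|E_1\|$ and $\|e_1\|/\|e_0\|$ lie between fixed positive multiples of $\tau$, and the result follows from (4.2). ∎

Thus, for an open set of quadratic systems, the slow starting points occupy at least a fixed positive fraction of every sufficiently small ball about the solution.

**5. The Effect of Omitting Rows.** To avoid small divisors, Broyden [2, Section 2] suggested leaving the $j$th row unchanged whenever $\|S_jp_k\|<\delta\|p_k\|$, for a small fixed $\delta>0$. We call the result the *safeguarded* algorithm. A much simpler argument shows that this algorithm can lose superlinear convergence on an open set. Here $n$ and the pattern are arbitrary, and $A_j$ denotes $A$ with every row except the $j$th replaced by zero.

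THEOREM 3. *Suppose that, for some $j$, the $j$th column $z$ of $A^{-1}$ satisfies $\|S_jz\|<\delta\|z\|$. There is $\nu>0$ with the following property. If $0<\rho<\nu$ and*

(1) *$\|E_0-\rho A_j\|<\nu\rho$ and $L\|e_0\|<\nu\rho$,*

(2) *$e_0$ is a nonzero multiple of a vector at distance less than $\nu^{1/2}$ from $z$,*

*then the safeguarded algorithm converges, with $\frac12\rho\le\|e_{k+1}\|/\|e_k\|\le2\rho$ for every $k$.*

*Proof.* The implied constants now depend only on $A$. Assume that each of the first $k$ iterations has omitted row $j$ and has at least halved the error. Assume also that $e_k=\beta z'$, with $\beta\neq0$ and $\|z'-z\|<\nu^{1/2}$.

Each of the other rows has, at each iteration, either been left unchanged or been updated as in (2.2). The joint norm of these rows of $E_k$ is therefore at most $\nu\rho+\sum_{i<k}L\|e_i\|\le3\nu\rho$. Hence $\|E_k-\rho A_j\|\le4\nu\rho$. Since $A^{-1}A_jz'=(Az')_j\,z$ and $(Az)_j=1$, Eq. (2.1) gives

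$$e_{k+1}=\rho\beta\,[(Az')_j\,z+O(\nu)]=\rho\beta\,(1+O(\nu^{1/2}))\,(z+O(\nu)).$$

For small $\nu$ this proves the bounds on the ratio, shows that the error is again at least halved, and shows that $e_{k+1}$ satisfies (2). Moreover $p_k=e_{k+1}-e_k=-\beta(z+O(\nu^{1/2}))$, so row $j$ is omitted once more. This completes the induction. ∎

The hypothesis can arise from size alone. For $A=\operatorname{tridiag}(-1,2,-1)$ of order $n$, the first column of $A^{-1}$ is proportional to $(n,n-1,\dots,1)^T$. With the tridiagonal pattern we have $\|S_1z\|^2/\|z\|^2<6/n$, and the theorem applies whenever $n\ge6/\delta^2$.

**6. Discussion and Conclusions.** Put $\Lambda=\log\epsilon^{-1}/\log\log\epsilon^{-1}$. By (1.1), the sparse algorithm reaches accuracy $\epsilon$ within $(2+o(1))\Lambda$ iterations from sufficiently good starting data. On the open sets of Theorems 1 and 2 we have $\log\|e_k\|=-k\log k+O(k)$, and the number of iterations is $(1+o(1))\Lambda$. No general local convergence theorem can therefore improve the known count asymptotically by more than a factor of two. This remains so if the theorem assumes analytic equations and an exact initial Jacobian, and excludes a set of data of measure zero.

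The comparisons made in [2] are reversed on these sets when the tolerance is small. From the same data, taken sufficiently near $(s,A)$, the parent method needs $O(\log\log\epsilon^{-1})$ iterations, and at most six if $f$ is linear [4]. The loss is caused entirely by enforcing two correct zeros in a matrix of order three. Newton's method is also eventually cheaper there, whatever fixed number of function evaluations is charged for a Jacobian.

The factorial lower bound on the error extends to some patterns of every larger order. Suppose that the first three equations are known to be tridiagonal and to involve only the first three unknowns. Then $B_k$ is block triangular, and these unknowns are iterated independently of the rest. Theorem 1 applies to them, whatever the pattern of the remaining equations.

All these results concern exact arithmetic, and the open sets we have constructed may be small. We have not shown that the rate (4.2) holds for almost all data, nor that it occurs on an open set when Condition G fails or when the pattern is irreducible of order greater than three. It also remains undecided whether a still slower rate, between $k^{-k}$ and the $k^{-k/2}$ of (1.1), can persist on a set of positive measure.

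1. C. G. BROYDEN, "A class of methods for solving nonlinear simultaneous equations," *Math. Comp.*, v. 19, 1965, pp. 577–593.
2. C. G. BROYDEN, "The convergence of an algorithm for solving sparse nonlinear systems," *Math. Comp.*, v. 25, 1971, pp. 285–294.
3. C. G. BROYDEN, J. E. DENNIS & J. J. MORÉ, "On the local and superlinear convergence of quasi-Newton methods," *J. Inst. Math. Appl.*, v. 12, 1973, pp. 223–245.
4. D. M. GAY, "Some convergence properties of Broyden's method," *SIAM J. Numer. Anal.*, v. 16, 1979, pp. 623–630.
5. A. GRIEWANK, "The local convergence of Broyden-like methods on Lipschitzian problems in Hilbert spaces," *SIAM J. Numer. Anal.*, v. 24, 1987, pp. 684–705.
6. D. LI, X. JIANG & M. HONG, "Barzilai–Borwein fails superlinear convergence on an open set of quadratics for every dimension $n\ge4$," arXiv:2607.21579, 2026.
7. D. LIN, H. YE & Z. ZHANG, "Explicit superlinear convergence rates of Broyden's methods in nonlinear equations," arXiv:2109.01974, 2021.
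8. B. LIU, C. LI & Z. WEN, "The minimum Q-order of BFGS with exact line search is one," arXiv:2609.00596, 2026.
9. E. MARWIL, "Convergence results for Schubert's method for solving sparse nonlinear equations," *SIAM J. Numer. Anal.*, v. 16, 1979, pp. 588–604.
10. L. K. SCHUBERT, "Modification of a quasi-Newton method for nonlinear equations with a sparse Jacobian," *Math. Comp.*, v. 24, 1970, pp. 27–30.
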